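\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Gap-Dependent Memory-Regret Trade-Off\\
for Single-Pass Streaming Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic multi-armed bandits in which $n$ arms pass by once in a
stream and the player can hold only $m$ of them, where $2\le m<n$. Ye, Zhang and
Zhao determined the optimal gap-dependent regret in this model. Their theorem can
be written as one formula: for every $\alpha\ge1$ and every sufficiently large
horizon $T$, the regret is
$\Theta_\alpha\big(\frac{n-m}{n}(\frac{T}{m})^{\frac1{\alpha+1}}
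\sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha}\big)$, where the $\Delta_i$ are the unknown
gaps. We give a short proof whose only external tool is Hoeffding's inequality.
One algorithm, based on a random balanced partition of the arms, replaces the two
algorithms for small and large memory. One linear inequality, summed over the
arms, replaces the reduction to best arm retention and the sample complexity
analysis behind it. The argument also removes the factor $16^{-\alpha}$ from the
lower bound.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, each of $n$ arms yields
independent rewards with an unknown mean $\mu_i\in[0,1]$. A player pulls arms
$A_1,\dots,A_T$ one after another and sees the reward of each pull. With
$\mu_*=\max_i\mu_i$ and gaps $\Delta_i=\mu_*-\mu_i$, the player is judged by the
expectation of the regret $R(T)=\sum_{t=1}^T\Delta_{A_t}$. If all arms are always
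available, the Upper Confidence Bound (UCB) algorithm keeps it within
$O(\sum_{i:\Delta_i>0}\log T/\Delta_i)$ \cite{ACF02}.

In the single-pass streaming version, only $m<n$ arms fit in memory, and a
discarded arm is lost for good. Ye, Zhang and Zhao \cite{YZZ25} found the price
of this restriction. For a parameter $\alpha\ge1$, put
\[
  H=\sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha},\qquad \gamma=\frac1{\alpha+1}.
\]
They proved that, for large $T$, the least $C$ for which some algorithm guarantees
$\E[R(T)]\le CH$ on all instances is
\begin{equation}\label{eq:source}
  \Theta_\alpha\Big(\frac{(n-m)T^\gamma}{n^{1+\gamma}}\Big)
  \ \text{ if } m\ge\tfrac23n,
  \qquad
  \Theta_\alpha\Big(\frac{T^\gamma}{m^\gamma}\Big)
  \ \text{ if } 2\le m<\tfrac23n.
\end{equation}
Their proof analyzes a different algorithm in each range. Their lower bound is a
reduction to the \emph{best arm retention} (BAR) problem. It rests on a sample
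complexity bound adapted from \cite{CHZ24}, which in turn needs several convexity
and logarithmic estimates for the binary relative entropy. We know of no other
proof of \eqref{eq:source}. Here we show that both the case distinction and the
reduction can be avoided.

\subsection{Our results}

We prove that for all $2\le m<n$, all $\alpha\ge1$ and all sufficiently large $T$,
the optimal coefficient $C$ satisfies
\begin{equation}\label{eq:main}
  \frac{\Phi}{400}\ \le\ C\ \le\ 18\Big(\frac{2\alpha}{e}\Big)^{\alpha\gamma}\Phi,
  \qquad\text{where}\quad
  \Phi=\frac{n-m}{n}\Big(\frac Tm\Big)^{\gamma}.
\end{equation}
This gives both cases of \eqref{eq:source}. If $m<\frac23n$ then
$\frac13<\frac{n-m}n<1$, and if $m\ge\frac23n$ then
$1\le(n/m)^\gamma\le\sqrt{3/2}$. The upper bound (Theorem~\ref{thm:ub}) has the
same dependence on $\alpha$ as in \cite{YZZ25}. The lower bound
(Theorem~\ref{thm:lb}) holds, as it does there, for every value of an auxiliary
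parameter $m\le k<n$. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\caption{The two proofs of the trade-off}\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
 & \cite{YZZ25} & This work\\ \hline
Algorithms & two, split at $m=\frac23n$ & one\\
Hard instances & $2k$ & $k+1$\\
Lower bound tool & sample complexity of BAR & Lemma~\ref{lem:change}, from $1+z\le e^z$\\
Loss in $\alpha$ in the lower bound & $16^{-\alpha}$ & none\\ \hline
\end{tabular}
\end{table}

Our algorithm splits the arms at random into $m-1$ buckets of almost equal size
and keeps the empirical winner of each bucket. An arm that is alone in its bucket
needs no testing. When $m$ is close to $n$, most arms are alone, so the factor
$\frac{n-m}{n}$ appears without a separate argument.

In the lower bound, the difficulty is that a given arm may be discarded with
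probability only about $1/n$. Pinsker's inequality is too weak for events this
rare. We use an inequality that is linear in the two probabilities being compared
and in the number of pulls. It can be added up over the arms, after which only the
total number of discarded arms and the total number of pulls matter.

\subsection{Related work}

Bandits with bounded arm memory were studied in \cite{LSPY18}. For the minimax
regret, see \cite{MPK21,Wan23} for one pass and \cite{AKP22,HYZ25} for several
passes. Gap-dependent bounds for small memory appear in \cite{AKP22} (upper) and
\cite{LZWL23} (lower). The work \cite{CHZ24} is a systematic study of BAR. More
recently, \cite{BWWZ26} asked whether bounds like \eqref{eq:source} extend to
sliding windows.

The theorem is due to \cite{YZZ25}, and we keep several of its ideas: comparing
arms on $L$ samples and then running UCB, the value of $L$ and the inequality
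\eqref{eq:exp} that leads to it, the threshold $2\Delta_w$ in the proof of
Lemma~\ref{lem:ucb}, and hard instances made of $k$ similar arms followed by
excellent or poor ones. Tracking the expected gap of a retained arm, and testing
only a random subset of the arms when memory is large, go back to \cite{HYZ25}.
Summing divergences around a symmetric reference instance is the method of
\cite{ACFS02}. Lemma~\ref{lem:change} is a linearized case of the
Donsker--Varadhan inequality (see \cite[Chapter~4]{BLM13}), combined with the usual
divergence decomposition for bandits (see \cite{GMS19}). Our contribution is the
balanced partition and the direct summation argument. None of the works just
listed is needed to check the proofs.

\section{Preliminaries}

\paragraph{Streaming stochastic MAB.}
We use the model of \cite{YZZ25}. An instance $\nu=(\mu_1,\dots,\mu_n)$ lists the
means of $n$ Bernoulli arms in their order of arrival. The algorithm knows
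$n,m,T,\alpha$ and may be randomized. Before each pull it may discard stored arms
and read further arms, as long as it never holds more than $m$. It can pull only
stored arms, and it learns about an arm only by pulling it. We allow several arms
to be optimal, as happens in the hard instances of \cite{YZZ25}.
Appendix~\ref{sec:unique} shows that requiring a unique best arm changes only an
absolute constant.

\paragraph{Gap-dependent bounds.}
``Sufficiently large $T$'' refers to a threshold depending on $n,m,\alpha$ alone.
In particular, the gaps may depend on $T$. We write $H(\nu)$ when the instance
needs naming, and all logarithms are natural. Since gaps are at most $1$,
\begin{equation}\label{eq:H}
  \sum_i\Delta_i\ \le\sum_{i:\Delta_i>0}\frac1{\Delta_i}\ \le\ H.
\end{equation}

\paragraph{Concentration and UCB.}
Hoeffding's inequality \cite{Hoe63} states that the average of $s$ independent
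variables, each confined to an interval of length $c$, exceeds its mean by at
least $t>0$ with probability at most $e^{-2st^2/c^2}$. The same holds for the
lower tail.

Run on a set $M$ of arms, UCB always pulls an arm of largest index. An arm that
UCB has pulled $s\ge1$ times has as its index the average of those $s$ rewards
plus $\sqrt{2\log T/s}$. An arm it has not yet pulled has index $\infty$. We need
the textbook analysis in a form that allows the best arm to be missing from $M$.
The proof is in Appendix~\ref{sec:ucb}.

\begin{lemma}\label{lem:ucb}
Let $T\ge n\ge3$ and $w\in M\subseteq[n]$. In at most $T$ rounds, UCB on $M$ has
expected regret at most $2T\Delta_w+34H\log T$, measured against the best of all
$n$ arms.
\end{lemma}

\section{Gap-Dependent Regret Upper Bound}

Let $b=m-1$. Take $n$ \emph{seats}, numbered $1,\dots,n$, and group them into $b$
\emph{buckets} according to their residues modulo $b$. Call a seat \emph{shared}
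if its bucket contains another seat.

\begin{algorithm}[H]
\caption{Single-pass algorithm for every $2\le m<n$}\label{alg}
\begin{algorithmic}[1]
\State $L\gets\lceil(2\alpha/e)^{\alpha\gamma}(T/b)^{\gamma}\rceil$;
\For{$i=1,\dots,n$}
  \State Read arm $i$ and give it a uniformly random free seat;
  \State If the seat is shared, pull arm $i$ exactly $L$ times and record its
         empirical mean $\hat\mu_i$;
  \State If two stored arms have the same bucket, keep only one, with the larger
         empirical mean;
\EndFor
\State Run UCB, with fresh samples, on the stored arms for the remaining rounds.
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily. The memory holds at most one arm per bucket plus the
newcomer, hence at most $m$ arms. The seating itself need not be stored. It is
enough to choose a bucket with probability proportional to its number of free
seats, and to keep this number and the bucket's label with the bucket's current
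arm.

\begin{theorem}\label{thm:ub}
Let $\alpha\ge1$ and $2\le m<n$. For sufficiently large $T$, Algorithm~\ref{alg}
satisfies, on every instance,
\[
  \E[R(T)]\le18\Big(\frac{2\alpha}{e}\Big)^{\frac{\alpha}{\alpha+1}}
  \frac{n-m}{n}\Big(\frac Tm\Big)^{\frac1{\alpha+1}}
  \sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha}.
\]
\end{theorem}

\begin{proof}
Take $T$ large enough that $nL\le T$, so that the loop finishes. Put
$p=2(n-b)/n$.

A seat $s$ is shared only if $s\le n-b$ or $s>b$. The seating is a uniformly
random permutation, so each arm gets a shared seat with probability at most $p$.
By \eqref{eq:H}, the loop therefore has expected regret at most $pLH$. Moreover,
at most $(n-1)/b$ of the other $n-1$ seats lie in the bucket of a given seat. So
two given arms land in the same bucket with probability at most $p/b$.

Fix a best arm $i^*$, and let $w$ be the arm that survives in its bucket. Draw the
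$L$ test rewards of every arm in advance, independently of the seating. If
$\Delta_i>0$, then $w=i$ requires that $i$ and $i^*$ have the same bucket and that
$\hat\mu_i\ge\hat\mu_{i^*}$. These two events are independent. The second has
probability at most $e^{-L\Delta_i^2/2}$, by Hoeffding's inequality for $L$
differences in $[-1,1]$. Since $y^\alpha e^{-y}$ is largest at $y=\alpha$,
\begin{equation}\label{eq:exp}
  e^{-y}\le\Big(\frac{\alpha}{ey}\Big)^\alpha\qquad(y>0).
\end{equation}
Together with $L^{\alpha+1}\ge(2\alpha/e)^\alpha\,T/b$, this gives
\[
  T\,\E[\Delta_w]\le\frac{pT}{b}\sum_{i:\Delta_i>0}\Delta_ie^{-L\Delta_i^2/2}
  \le\frac{pT}{b}\Big(\frac{2\alpha}{eL}\Big)^\alpha H\le pLH.
\]
Applying Lemma~\ref{lem:ucb} conditionally on the outcome of the loop, we get
\[
  \E[R(T)]\le(3pL+34\log T)\,H.
\]
Finally, $p\le4(n-m)/n$ and $b\ge m/2$. The coefficient of $H$ is thus at most
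$12\sqrt2\,(2\alpha/e)^{\alpha\gamma}\Phi+O(\log T)$. The theorem follows because
$12\sqrt2<18$ and $\log T=o(\Phi)$ as $T\to\infty$.
\end{proof}

\section{Gap-Dependent Regret Lower Bounds}\label{sec:lb}

We state the bound for each $k$ and then choose $k$. The instances are given in
Section~\ref{sec:instances} and analyzed in Section~\ref{sec:lbproof}.

\begin{theorem}\label{thm:lb}
Let $\alpha\ge1$, let $2\le m\le k<n$ be integers, and let $T$ be sufficiently
large. For every single-pass algorithm with memory $m$, there is an instance with
$H>0$ on which
\[
  \E[R(T)]\ge\frac1{136}\cdot
  \frac{(k-m+1)\,T^{\frac1{\alpha+1}}}{k^{1+\frac1{\alpha+1}}}
  \sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha}.
\]
\end{theorem}

Take $k=\min\{2m,n\}-1$. Then $\frac{k-m+1}{k}$ equals $\frac m{2m-1}$ or
$\frac{n-m}{n-1}$, and both are at least $\frac{n-m}{2n}$. Also
$k^\gamma\le\sqrt2\,m^\gamma$. As $136\cdot2\sqrt2<400$, we obtain the other half
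of \eqref{eq:main}.

\begin{corollary}
Let $\alpha\ge1$ and $2\le m<n$, and let $T$ be sufficiently large. Every
single-pass algorithm with memory $m$ has $\E[R(T)]\ge\Phi H/400>0$ on some
instance.
\end{corollary}

\subsection{The hard instances}\label{sec:instances}

Put
\[
  r=k-m+1,\qquad x=(T/k)^\gamma,\qquad \theta=\frac1{2\alpha},\qquad
  \varepsilon=\sqrt{e/x}.
\]
All we ask of $T$ is that $n\varepsilon\le\theta$. This implies $T\ge k$ and, since
$n\ge3$, also $\theta+\varepsilon\le\frac23$. The instances are
\begin{align*}
  \nu_0&=(\underbrace{\theta,\dots,\theta}_{k\text{ arms}},\,1,\dots,1),\\
  \nu_i&=(\underbrace{\theta,\dots,\theta,\theta+\varepsilon,\theta,\dots,\theta}
        _{k\text{ arms, with }\theta+\varepsilon\text{ in position }i},\,0,\dots,0)
        \qquad(i\in[k]).
\end{align*}
They satisfy
\begin{equation}\label{eq:Hvalues}
  H(\nu_0)=k(1-\theta)^{1-2\alpha},\qquad
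  H(\nu_i)\le(k-1)\varepsilon^{1-2\alpha}+n(n\varepsilon)^{1-2\alpha}
  \le k\varepsilon^{1-2\alpha}.
\end{equation}

Fix an algorithm. \emph{Stage one} of its run ends at the moment it first reads an
arm beyond the first $k$, or after round $T$ if it never does. Let $N_i$ be the
number of pulls of arm $i$ in stage one, and let $\tau=\sum_{i\le k}N_i$. The
\emph{transcript} lists all reads, discards, pulls and rewards of stage one. It
takes finitely many values, and its law depends only on the first $k$ means. The
next lemma compares two such laws, and is valid for any cut position $k<n$.

\begin{lemma}\label{lem:change}
Suppose two instances agree on the first $k$ arms, except that arm $i\le k$ has
mean $u\in(0,1)$ in the first and $v\in(0,1)$ in the second. Let $P$ and $Q$ be the
respective laws of the transcript. Then every set $D$ of transcripts satisfies
\[
  \alpha P(D)\le e^\alpha Q(D)+\frac{(u-v)^2}{v(1-v)}\,\E_P[N_i].
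\]
\end{lemma}

\begin{proof}
The two laws have the same support. On it, let
$Z(\omega)=\log\frac{P(\omega)}{Q(\omega)}$. From $z\le e^z-1$ we get
\[
  \alpha P(D)-\E_P[Z]\le\E_P\big[e^{\alpha\mathbf 1_D-Z}\big]-1
  =\E_Q\big[e^{\alpha\mathbf 1_D}\big]-1\le e^\alpha Q(D).
\]
The algorithm's decisions and the rewards of the other arms contribute the same
factors to $P(\omega)$ and $Q(\omega)$. So $Z$ is the sum of the log-likelihood
ratios of the rewards of arm $i$. Whether a round is a stage-one pull of arm $i$ is
decided before its reward is drawn. Hence, using $\log y\le y-1$,
\[
  \E_P[Z]=\Big(u\log\frac uv+(1-u)\log\frac{1-u}{1-v}\Big)\E_P[N_i]
  \le\frac{(u-v)^2}{v(1-v)}\,\E_P[N_i].\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm:lb}}\label{sec:lbproof}

Let $C$ be the algorithm's largest ratio $\E[R(T)]/H$ over $\nu_0,\dots,\nu_k$. We
must show that $C\ge rx/(136k)$. We may assume $16Ck\le T$, since otherwise
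$C>T/(16k)\ge x/16$, which suffices because $r\le k$. Write $P_i$ and $\E_i$ for
probability and expectation on $\nu_i$. For $i\in[k]$, define the event
\[
  D_i=\{\tau\le T/2,\text{ and arm $i$ is not in memory when stage one ends}\},
\]
which is determined by the transcript.

On $\nu_0$, every pull in stage one costs $1-\theta$. By \eqref{eq:Hvalues} and
Bernoulli's inequality $(1-\theta)^\alpha\ge1-\alpha\theta=\frac12$,
\begin{equation}\label{eq:short}
  \E_0[\tau]\le Ck(1-\theta)^{-2\alpha}\le4Ck\le T/4.
\end{equation}

If $\tau\le T/2$, then stage one ends with a later arm occupying a memory slot. At
most $m-1$ of the first $k$ arms remain, so at least $r$ of the events $D_i$ occur.
By \eqref{eq:short} and Markov's inequality,
\begin{equation}\label{eq:many}
  \sum_{i=1}^kP_0(D_i)\ge r\,P_0(\tau\le T/2)\ge r/2.
\end{equation}

On $\nu_i$, the event $D_i$ leaves at least $T/2$ rounds without the best arm, and
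each costs at least $\varepsilon$. By \eqref{eq:Hvalues},
$P_i(D_i)\,\varepsilon T/2\le Ck\varepsilon^{1-2\alpha}$. Since $k/T=x^{-\alpha-1}$
and $\varepsilon^{-2\alpha}=(x/e)^\alpha$, this says
\begin{equation}\label{eq:rare}
  e^\alpha P_i(D_i)\le2C/x.
\end{equation}

Now apply Lemma~\ref{lem:change} to $\nu_0$, $\nu_i$ and $D_i$. Here $u=\theta$ and
$v=\theta+\varepsilon\le\frac23$, so the coefficient of $\E_0[N_i]$ is at most
$3\varepsilon^2/\theta=6e\alpha/x$. Summing over $i\in[k]$ and using
\eqref{eq:short}--\eqref{eq:rare},
\[
  \frac{\alpha r}{2}\ \le\ \frac{2Ck}{x}+\frac{6e\alpha}{x}\cdot4Ck
  \ \le\ \frac{68\,\alpha\,Ck}{x}.
\]
Thus $C\ge rx/(136k)$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:ucb}}\label{sec:ucb}

Draw $T$ rewards for each arm in advance. Let $G$ be the event that, for all
$j\in M$ and $s\in[T]$, the average of the first $s$ rewards of arm $j$ is within
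$\sqrt{2\log T/s}$ of $\mu_j$. By Hoeffding's inequality and a union bound, $G$
fails with probability at most $2nT\cdot T^{-4}\le1/T$. Its failure contributes at
most $\max_j\Delta_j\le H$ to the expected regret.

Suppose $G$ holds. Arms with $\Delta_j\le2\Delta_w$ cost at most $2T\Delta_w$ in
total. If an arm with $\Delta_j>2\Delta_w$ is pulled after $s\ge1$ earlier pulls,
then its index is at least that of $w$, which is at least $\mu_w$. Therefore
\[
  2\sqrt{2\log T/s}\ \ge\ \mu_w-\mu_j\ =\ \Delta_j-\Delta_w\ >\ \Delta_j/2.
\]
So such an arm is pulled at most $1+32\log T/\Delta_j^2$ times. By \eqref{eq:H},
these arms cost at most $(1+32\log T)H$ in total. Adding the three contributions
and using $\log T\ge1$ proves the lemma. \qed

\section{Hard Instances with a Unique Best Arm}\label{sec:unique}

The preliminaries of \cite{YZZ25} assume a unique best arm, although half of the
hard instances there end with $n-k$ arms of mean $1$, as our $\nu_0$ does. We show
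that Theorem~\ref{thm:lb} also holds under that assumption, with $526$ in place of
$136$. The idea is to use many blocks of $k$ arms and run the proof on a block that
is rarely pulled.

Keep $r,x,\theta,\varepsilon$ as before. Let $q=\lfloor(n-1)/k\rfloor$, so that
$qk<n\le2qk$, and take $T$ large enough that $n\varepsilon\le\theta/(2q)$ and
$T\ge nx$. Divide the first $qk$ arms into $q$ consecutive blocks of size $k$. In
the new $\nu_0$, the arms of block $j\in[q]$ have mean
$\frac{q+j}{2q}\theta\in(\theta/2,\theta]$, arm $n$ has mean $1$, and any other arm
has mean $0$. For $i\le qk$, obtain $\nu_i$ from $\nu_0$ by raising the mean of arm
$i$ by $\varepsilon$ and setting all means after its block to $0$. Each of these
instances has a unique best arm.

Let $C$ be the largest ratio $\E[R(T)]/H$ over this family. We may assume
$16Cn\le T$, since otherwise $C>x/16$. All positive gaps of $\nu_0$ are at least
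$1-\theta$. As in \eqref{eq:short}, the expected number of pulls of arms
$1,\dots,n-1$ on $\nu_0$ is then at most $4Cn\le T/4$. Hence some block $B$ receives
at most $4Cn/q\le8Ck$ pulls in expectation.

Cut the stream after $B$, and define stage one, its length $\tau$, and the events
$D_i$ for $i\in B$ with respect to this cut. Arm $n$ is not pulled in stage one, so
$\E_0[\tau]\le T/4$, and \eqref{eq:many} holds with the sum taken over $B$. For
$i\in B$, every arm outside $B$ has gap at least $\theta/(2q)\ge n\varepsilon$ in
$\nu_i$. So $H(\nu_i)\le k\varepsilon^{1-2\alpha}$, and \eqref{eq:rare} holds
unchanged. Up to the cut, $\nu_0$ and $\nu_i$ differ only in arm $i$.
Lemma~\ref{lem:change} thus applies with $\theta/2\le v\le\frac23$, and its
coefficient is at most $6\varepsilon^2/\theta=12e\alpha/x$. Summing over $i\in B$,
\[
  \frac{\alpha r}{2}\ \le\ \frac{2Ck}{x}+\frac{12e\alpha}{x}\cdot8Ck
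  \ \le\ \frac{263\,\alpha\,Ck}{x},
\]
so $C\ge rx/(526k)$. \qed

\end{document}
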